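# Deterministic Streaming Algorithms Need Succinct Certificates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming algorithms for clustering are usually built around a small subset of the input that accounts for its cost. We prove that for deterministic algorithms such a subset must exist, whatever the algorithm stores. Suppose that an order-independent objective has a deterministic one-pass $\alpha$-approximation using $S$ bits on all streams of at most $n$ items, repetitions allowed. Then every input has a weighted coreset of $O((S+\log n)\log n)$ of its own items, with the same ratio $\alpha$.

We then turn to $p$ passes and to monotone objectives on subsets of an $N$-item universe. A deterministic $\alpha$-approximation that is correct on streams of length up to $(pN)^{O(p)}$ implies lower and upper bound certificates of ratio $\alpha$ and size $\mathrm{poly}(p,S,\log N)$. Conversely, such certificates give a deterministic $\alpha^2$-approximation with polynomially related passes and space. For covering by $k$ balls under any distance function, the converse keeps the ratio $\alpha$. Running time is unrestricted throughout. Both necessity results are false for randomized algorithms.

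**Categories and Subject Descriptors:** F.1.3 [**Computation by Abstract Devices**]: Complexity Measures and Classes

**General Terms:** Algorithms, Theory

**Keywords:** Streaming, coresets, certificates, clustering

## 1. INTRODUCTION

A streaming algorithm sees its input one item at a time, possibly several times over, and can remember very little of it. The standard way to design one for a clustering problem is to find a small part of the input that stands in for the whole.

For $k$–Center, a set of $k+1$ mutually distant points proves that no solution is cheap, and the algorithm of Charikar *et al.* [5] is organized around such a set. For the sum of cluster diameters, a similar witness comes from LP duality [7]. For $k$–Median the role is played by a *coreset*, a small weighted subset that behaves like the input. Coreset constructions can be turned into streaming algorithms [15], by now with very little overhead in Euclidean space [8, 26].

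Charikar, O'Callaghan and Panigrahy [6] suggested that this pattern is forced. They argued informally that a small-space algorithm holds a short description of a solution and some implicit lower bound on the optimum. They inferred that an objective should be streamable only if it has succinct lower bound certificates.

The model offers no obvious reason for this. Memory can hold counters, hash values, or points that never occurred in the input, so a lower bound on coreset size does not by itself rule out a streaming algorithm. We address the following question: *Does a small-space streaming algorithm imply that small subsets of the input certify its answer, with the same approximation ratio? Do such certificates, together with succinct solutions, imply an algorithm?*

**Our Results:** Our main result applies to every deterministic one-pass algorithm with $S$ bits of memory. Any input of at most $n$ items can be ordered so that the algorithm cannot tell it from an equally long stream that uses only $O((S+\log n)\log n)$ distinct input items (Theorem 1). This bound is tight up to a factor $O(\log S)$ for $S\ge\log n$. Consequently, if the algorithm $\alpha$-approximates an order-independent objective on streams with repetitions, the objective has weighted $\alpha$-coresets of this size. No triangle inequality, additivity, continuity or monotonicity is needed. Every lower bound on the size of such coresets thus becomes a lower bound on deterministic space.

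The difficulty is to keep the ratio. A pigeonhole argument, as in integer Carathéodory theorems [9], exchanges part of the input for another part that leads to the same state. But the exchange is valid for one order only, and each reordering may cost a factor $\alpha$. The losses multiply, as they do across the levels of the $k$–Median algorithm of Guha *et al.* [14]. We nest all the exchanges inside one pair of streams, so that the guarantee of the algorithm is invoked only once.

Next we allow $p$ passes, for monotone objectives that depend only on the set of items present. If the universe has $N$ items, we require the algorithm to be correct on streams of length up to $(pN)^{O(p)}$, which is polynomial for constant $p$. We show that both ingredients named in [6] are then necessary (Theorem 2). Every input contains a small subset, and lies in a succinctly described superset, whose optimal costs are within a factor $\alpha$ of each other.

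The two ingredients are also sufficient, with ratio $\alpha^2$. This characterizes the monotone set objectives that have deterministic constant-factor approximations with $\mathrm{poly}(k,\log N)$ passes and space on streams of arbitrary length (Theorem 4). For $k$–Center, sum of radii, and their versions with asymmetric or arbitrary distances, with centers allowed anywhere in the universe, the achievable ratios are exactly those that have succinct lower bound certificates.

All these results concern memory, not running time. They cannot be extended to randomized algorithms in general, for which the suggestion of [6] is false (Section 5).

**Related Work:** For streams with deletions, Ganguly [12] and Li, Nguyen and Woodruff [21] showed that algorithms can be replaced by linear sketches. Ai *et al.* [1] extended this to several passes, and Kallaugher and Price [19] showed that it depends on the streams allowed. These reductions use deletions in an essential way.

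Without deletions, Feldman *et al.* [10] showed that a deterministic algorithm for a total symmetric function can be made mergeable. Their summaries are memory states rather than subsets, and they proved that the simulation fails for problems with several valid answers. Links between space and subset summaries are known for particular problems, such as range counting [27]. We know of no earlier theorem that gives coresets or certificates from arbitrary deterministic approximation algorithms.

The closest techniques come from deterministic lower bounds. Chakrabarti and Kale [4] compare a repeated block with a sequence of different blocks, and obtain bounds for several stream statistics. We use the same comparison, but our second stream must consist of exactly the prescribed input. Our logarithmic number of phases follows the pattern of Stoeckl's bound for finding a missing item [25] and of Assadi, Chen and Sun [3]. Reusing the part of a sample that the memory has not recorded recalls the recycling of randomness in [24].

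Our sufficiency result adapts the halving algorithm [22]. The resulting characterization has the same shape as those for query learning [17, 18] and for exact two-party realizability problems [20]. For approximation, two parties cannot establish necessity: they can estimate the number of distinct items within a factor 2 by exchanging counts, although this quantity has no small certificates.

## 2. CORESETS FROM ONE PASS

Items come from a universe $U$. A deterministic algorithm with $S$ bits, for streams of length at most $n$, has a state in $\{0,1\}^S$. Its next state is an arbitrary function of the current state, the item read, the position of that item, and the number of the pass. Every pass sees the same stream. We assume $n\ge2$, and logarithms are to base 2.

A *configuration* consists of the state and the number of items read in the current pass. The configuration at the end of a pass determines the one at the start of the next pass or, after the last pass, the answer. We write $q\cdot w$ for the configuration reached from $q$ by reading the word $w$. If this runs past position $n$, the result is an extra absorbing configuration $\bot$. There are at most $2^s$ configurations, where
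$$s=S+\lceil\log(n+2)\rceil .$$

We fix an order on items, on sets and on pairs of sets, and "first" refers to these orders. The word $[A]$ lists the set $A$ in order.

**Definition 1.** *An objective is a nonnegative function $f$ on multisets of items. An algorithm $\alpha$-approximates $f$ if, on every ordering of every multiset $X$ with $|X|\le n$, it returns $v$ with $f(X)\le v\le\alpha f(X)$. An $\alpha$-coreset of $X$ is a multiset $Y$ of items occurring in $X$, with $|Y|=|X|$, such that*
$$f(X+Z)/\alpha\ \le\ f(Y+Z)\ \le\ \alpha f(X+Z)$$
*for every multiset $Z$ with $|X|+|Z|\le n$. Its size is the number of distinct items in $Y$.*

Fix a one-pass algorithm and an input $X$. We treat different copies of an item as different *letters*. When the algorithm reads a letter, it sees the corresponding item. Put $m=s+1$.

We build two words in phases. The word $x$ uses each letter once, while $y$ keeps reusing a set $A$ of $m$ letters. The state reached by $y$ is too short to determine $A$, so a substantially different set $B$ usually leads to the same state. We rebuild all of $x$ around $B$. This releases the letters of $A\setminus B$, which can then be appended to both words.

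**PHASE** (set $R$ of $r\ge m$ letters, configuration $q$)

1. Let $J=\lfloor (r-m)/(16m)\rfloor$. Choose, uniformly at random, disjoint subsets $W_1,\dots,W_J,A^*$ of $R$ with $|W_j|=16m$ and $|A^*|=m$.
2. For every $m$-subset $A$ of $R$, let $x_0(A)=y_0(A)=[A]$.
3. For $j=1,\dots,J$, and every $m$-subset $A$ of $R\setminus(W_1\cup\dots\cup W_j)$:

   (a) Let $B=B_j(A)$ be the first $m$-subset of $A\cup W_j$ with $q\cdot y_{j-1}(B)=q\cdot y_{j-1}(A)$.

   (b) Let $y_j(A)=y_{j-1}(A)\,[A\setminus B]$ and $x_j(A)=x_{j-1}(B)\,[A\setminus B]$.
4. Return $x_J(A^*)$ and $y_J(A^*)$.

Step 3 is well defined. The set $A\cup W_j$ avoids $W_1,\dots,W_{j-1}$, and $A$ itself is a candidate for $B$.

### 2.1 Analysis of a phase

**Lemma 1.** *Whenever $x_j(A)$ and $y_j(A)$ are defined:*

1. *$y_j(A)$ uses only letters of $A$;*
2. *$x_j(A)$ repeats no letter, and uses only letters of $A\cup W_1\cup\dots\cup W_j$;*
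3. *$q\cdot x_j(A)=q\cdot y_j(A)$.*

Proof. We use induction on $j$. The case $j=0$ and the first statement are immediate.

Let $B=B_j(A)$. The word $x_{j-1}(B)$ repeats no letter and lies in $B\cup W_1\cup\dots\cup W_{j-1}$, which is disjoint from $A\setminus B$. Since $B\subseteq A\cup W_j$, the second statement follows. Finally,
$$q\cdot x_{j-1}(B)=q\cdot y_{j-1}(B)=q\cdot y_{j-1}(A),$$
and appending $[A\setminus B]$ gives the third. □

**Lemma 2.** *The expected length of $y_J(A^*)$ is at least $r/64$.*

Proof. The length is $m+\sum_j|A^*\setminus B_j(A^*)|$. Fix $j$, and condition on $W_1,\dots,W_{j-1}$ and on the union $D=A^*\cup W_j$. This fixes the map $A\mapsto q\cdot y_{j-1}(A)$, and leaves $A^*$ uniform among the $m$-subsets of $D$, where $|D|=17m$.

For each value that the map takes on $m$-subsets of $D$, consider the first $m$-subset of $D$ with that value. There are at most $2^s$ such representatives, and $B_j(A^*)$ is one of them. For any fixed $m$-set $B$,
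$$\Pr\big[\,|A^*\cap B|\ge m/2\,\big]\le\binom{m}{\lceil m/2\rceil}17^{-\lceil m/2\rceil}\le 2^{-m}.$$
By a union bound, with probability at least $1-2^{s-m}=1/2$ every representative misses more than half of $A^*$. Hence each term of the sum has expectation at least $m/4$. The expected length is at least
$$m+\frac{Jm}{4}\ \ge\ m+\frac{r-m}{64}-\frac m4\ \ge\ \frac r{64}.\qquad\square$$

### 2.2 The final coreset

Let $M=(s+1)(2+64\ln n)=O((S+\log n)\log n)$.

**Theorem 1.** *Consider any deterministic one-pass algorithm with $S$ bits for streams of length at most $n$. Let $q$ be a configuration at position $t$, and let $X$ be a multiset with $t+|X|\le n$. There are an ordering $x$ of $X$ and a word $y$ of the same length such that $q\cdot x=q\cdot y$, and $y$ contains at most $M$ distinct items, all of which occur in $X$.*

Proof. Start with empty words, and let $R$ be the set of all letters. While $|R|\ge m$, run **PHASE** from the current configuration, with a choice of sets that makes the second word at least $|R|/64$ long. Such a choice exists by Lemma 2. Append the two returned words to $x$ and $y$, and delete the letters of the first word from $R$.

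By Lemma 1, the two words lead to the same configuration. The first has length at most $|R|$, so this configuration is not $\bot$. A configuration records the position, so the two words have equal length. Each phase therefore removes at least a $1/64$ fraction of $R$, and there are at most $1+64\ln n$ phases. Each adds at most $m$ distinct letters to $y$.

Finally, append the remaining letters, fewer than $m$, to both words. Every letter now occurs exactly once in $x$, and $y$ has at most $M$ distinct letters. □

**Corollary 1.** *If a deterministic one-pass algorithm $\alpha$-approximates $f$ with $S$ bits on all streams of length at most $n$, then every $X$ with $|X|\le n$ has an $\alpha$-coreset of size $O((S+\log n)\log n)$.*

Proof. Apply Theorem 1 from the initial configuration, and let $Y$ be the multiset of items in $y$. If $z$ is an ordering of $Z$, the algorithm returns the same $v$ on $xz$ and on $yz$. Thus $f(X+Z)\le v\le\alpha f(Y+Z)$, and symmetrically. □

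Theorem 1 does not refer to the output. If the algorithm can estimate the cost of every given set of centers, one $Y$ serves for all of them. If it returns a clustering solution, that solution is valid for both $X+Z$ and $Y+Z$.

### 2.3 Maintaining a coreset

Corollary 1 is an existence statement. A coreset can also be maintained during the stream by the usual multilevel scheme [14, 15], at a cost in the ratio.

**Corollary 2.** *Under the hypothesis of Corollary 1, a deterministic one-pass algorithm can maintain an $\alpha^{\lfloor\log n\rfloor}$-coreset while storing $O(M\log n)$ weighted input items and $O(\log n)$ configurations.*

Proof. Keep levels $0,\dots,L$, where $L=\lfloor\log n\rfloor$. Level $i$ has a multiset $D_i$, initially empty, and a configuration $q_i$, initially the starting one. New items enter $D_0$. When $D_i$ has more than $M$ distinct items, apply Theorem 1 to $q_i$ and $D_i$. Then replace $q_i$ by $q_i\cdot x$, empty $D_i$, and add the items of $y$ to $D_{i+1}$.

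No level ever holds more than $2M$ distinct items. A level receives at least two deliveries for each one that it makes, so level $L$ makes none.

Let $X_i$ be everything that has entered level $i$. The multisets $X_i-D_i$ and $X_{i+1}$ have orderings that both lead to $q_i$. As in Corollary 1, $D_i+X_{i+1}$ is an $\alpha$-coreset of $X_i$. Chaining these $L$ statements shows that $\sum_iD_i$ is an $\alpha^L$-coreset of the input $X_0$. □

For an approximation scheme and $\epsilon\le1$, taking $\alpha=1+\epsilon/(2\log n)$ gives a $(1+\epsilon)$-coreset.

## 3. CERTIFICATES FROM SEVERAL PASSES

In this section and the next, $|U|=N\ge2$. A *monotone set objective* is a function $f:2^U\to[0,\infty)$ with $f(X)\le f(X')$ whenever $X\subseteq X'$. Its value on a stream is its value on the set of items that occur.

**Definition 2.** *The objective $f$ has $\alpha$-certificates of size $c$ if every $X$ has a subset $K$ with $|K|\le c$ and $f(K)\ge f(X)/\alpha$. It has $\beta$-covers of length $b$ if there is a family of at most $2^b$ subsets of $U$ such that every $X$ lies in a member $C$ with $f(C)\le\beta f(X)$.*

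A certificate proves a lower bound on $f(X)$, and a cover proves an upper bound. For $k$–Center, a cover is a union of $k$ balls.

The construction of Section 2 does not extend directly to several passes. Appending a phase changes the state in which the second pass starts, and so invalidates the earlier phases. Instead we keep a large family of streams on which the first $j$ passes end in the same way, and narrow it one pass at a time. Each item of $X$ must remain optional in many places.

Fix a deterministic $p$-pass algorithm with $S$ bits for streams of length at most
$$n=((p+1)N)^{p+3},$$
so that $s=S+O(p\log(pN))$. Fix also a nonempty set $X\subseteq U$.

### 3.1 Hiding an item

**Definition 3.** *Let $\varphi$ map subsets of $U$ to configurations. A set $K$ hides the item $u\in U$ from $\varphi$ if $\varphi(A)=\varphi(B\cup\{u\})$ for some $A,B\subseteq K$. Let $V_\varphi(K)$ be the set of items that $K$ does not hide.*

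A set hides its own members, and $V_\varphi(K)$ can only shrink as $K$ grows. The next proof combines the counting argument of the sampling lemma [13] with double sampling [16].

**Lemma 3.** *Let $\Phi$ be a family of at most $2^{2s}$ such maps, let $\mu$ be a distribution on $X$, and let $0<\delta<1$. Some $K\subseteq X$ with $|K|\le2\lceil24s/\delta\rceil$ satisfies $\mu(V_\varphi(K))\le\delta$ for all $\varphi\in\Phi$.*

Proof. Fix $\varphi$. We first claim that in any sequence of items, at most $s$ terms are not hidden by the set of the other terms. Such terms are distinct. If there were more than $s$ of them, two different subsets of them would have the same value under $\varphi$. An item lying in just one of the two subsets would then be hidden, a contradiction.

Let $t=\lceil24s/\delta\rceil$, and draw $2t$ independent samples from $\mu$. Let $K$ be the set of all samples, and $K'$ the set of the first $t$. Let $H$ count the last $t$ samples that lie in $V_\varphi(K')$. Let $F$ be the event $\mu(V_\varphi(K))>\delta$.

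Given the multiset of samples, their order is uniformly random. Apply the claim to the first $t$ samples together with one later sample. By symmetry, that sample lies in $V_\varphi(K')$ with probability at most $s/(t+1)$. So $H$ has conditional expectation at most $s$, and $H\le2s$ with conditional probability at least $1/2$. Since $F$ depends only on the multiset,
$$\Pr[F]\le2\Pr[F\text{ and }H\le2s].$$

The event $F$ implies $\mu(V_\varphi(K'))>\delta$. Given the first $t$ samples with this property, $H$ is binomial with mean greater than $24s$. By the Chernoff bound, it is at most half its mean with probability at most $e^{-3s}$. Hence $\Pr[F]\le2e^{-3s}$. A union bound over $\Phi$ finishes the proof, as $2\cdot4^se^{-3s}<1$. □

### 3.2 Templates and their refinement

**Definition 4.** *A slot with base $K$ is a map $G$ from subsets of $U$ to words, together with a set $\mathrm{free}(G)\subseteq U$, such that for all $Z\subseteq U$,*
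$$Z\cap\mathrm{free}(G)\ \subseteq\ \mathrm{items}(G(Z))\ \subseteq\ Z\cup K.\tag{1}$$
*A template is a sequence of slots $G_1,\dots,G_T$ with a common base. Its streams are the words $G_1(Z_1)\cdots G_T(Z_T)$, for all choices of $Z_1,\dots,Z_T$. It fixes $j$ passes if all its streams have length at most $n$ and, when $j\ge1$, give the same configuration at the end of pass $j$.*

Set
$$\delta=\frac1{8p},\qquad E=\Big\lceil\frac{\log N}{\delta}\Big\rceil,\qquad \ell=(p+1)N.$$
We construct templates $\mathcal T_0,\dots,\mathcal T_p$, where $\mathcal T_j$ fixes $j$ passes and has $E\ell^{p-j}$ slots. The template $\mathcal T_0$ has empty base, and each of its slots is $G(Z)=[Z]$ with $\mathrm{free}(G)=U$. Its streams have length at most $NE\ell^p\le n$.

For $j<p$, cut the slots of $\mathcal T_j$ into $E$ consecutive *epochs* of equal length. Cut each epoch into *runs* of $\ell$ consecutive slots. Each run will become one slot of $\mathcal T_{j+1}$.

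All transitions below are those of pass $j+1$. Let $q_0$ be the configuration in which this pass starts on the streams of $\mathcal T_j$. Let $\Phi$ consist of the maps $Z\mapsto q\cdot G_i(Z)$, over all configurations $q$ and all slots $G_i$. Then $|\Phi|\le2^sn\le2^{2s}$.

**REFINE** (template $\mathcal T_j$)

1. Set $L(u)=0$ for all $u\in X$.
2. For each epoch $e=1,\dots,E$:

   (a) Apply Lemma 3 to $\Phi$ and to the distribution $\mu_e(u)\propto2^{L(u)}$ on $X$. Call the resulting set $K_e$.

   (b) Process the slots $G_i$ of the epoch in order. Let $\varphi_i(Z)=q_{i-1}\cdot G_i(Z)$. Call $u\in U$ *available at $i$* if $u\in\mathrm{free}(G_i)$ and $K_e$ hides $u$ from $\varphi_i$.

   - If some available item has not yet been chosen in the current run, choose the first such item $u_i$. Let $(A_i,B_i)$ be the first pair of subsets of $K_e$ with $\varphi_i(A_i)=\varphi_i(B_i\cup\{u_i\})$.
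   - Otherwise, leave $u_i$ undefined and let $A_i=\emptyset$.
   - In both cases, set $q_i=\varphi_i(A_i)$.

   (c) For each $u\in X$, add to $L(u)$ the fraction of slots $i$ of this epoch with $u\in V_{\varphi_i}(K_e)$.
3. For each run, form a slot $G'$ whose free items are those chosen in the run. The word $G'(Z)$ has one piece for each slot $i$ of the run, in order. The piece is $G_i(B_i\cup\{u_i\})$ if $u_i$ is defined and lies in $Z$, and is $G_i(A_i)$ otherwise.
4. Return these slots as $\mathcal T_{j+1}$, with $K_1,\dots,K_E$ added to the base.

**Lemma 4.** *$\mathcal T_{j+1}$ is a template that fixes $j+1$ passes.*

Proof. If $u_i\in Z$, then $u_i$ occurs in $G_i(B_i\cup\{u_i\})$, because it is free in $G_i$. Every item of $G'(Z)$ lies in the old base, lies in some $K_e$, or is a chosen item belonging to $Z$. This proves (1).

Every stream of $\mathcal T_{j+1}$ is a stream of $\mathcal T_j$. It therefore has length at most $n$ and starts pass $j+1$ in $q_0$. Both possible pieces for slot $i$ take $q_{i-1}$ to $q_i$, so all these streams end the pass in the same configuration. □

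**Lemma 5.** *Every $u\in X$ is free in some slot of $\mathcal T_p$.*

Proof. Consider one call of **REFINE**. We use the multiplicative weights analysis [11]. Let $\lambda(u)\in[0,1]$ be the increment of $L(u)$ in epoch $e$. Every $\varphi_i$ belongs to $\Phi$, so $\sum_u\mu_e(u)\lambda(u)\le\delta$. Since $2^\lambda\le1+\lambda$ on $[0,1]$, the epoch multiplies $\sum_{u\in X}2^{L(u)}$ by at most $1+\delta$. At the end, for every $u\in X$,
$$L(u)\le\log N+E\log(1+\delta)\le2.5\,\delta E.$$
Thus $u$ fails to be hidden in at most a $2.5\delta$ fraction of all slots.

Fix $u\in X$, and let $\eta_j$ be the fraction of slots of $\mathcal T_j$ in which $u$ is not free. Then $u$ is unavailable in at most an $\eta_j+2.5\delta$ fraction of those slots.

Suppose that $u$ is not chosen in some run. Whenever it was available in that run, another item was chosen, and these items are distinct. So $u$ was available in fewer than $N$ of the $(p+1)N$ slots of the run. It was therefore unavailable in at least a $p/(p+1)$ fraction of them. It follows that
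$$\eta_{j+1}\le(1+1/p)(\eta_j+2.5\,\delta).$$
Since $\eta_0=0$ and $(1+1/p)^p<3$, we get $\eta_p\le 7.5\,\delta p<1$. □

### 3.3 The final certificates

**Theorem 2.** *Consider a deterministic $p$-pass algorithm with $S$ bits for streams of length at most $((p+1)N)^{p+3}$ over an $N$-item universe. For some*
$$c=O\big(p^3\,(S+p\log(pN))\log N\big),$$
*there is a family of at most $(N+1)^c$ pairs $(K,C)$, each with $|K|\le c$, such that:*

1. *Every $X\subseteq U$ satisfies $K\subseteq X\subseteq C$ for some pair.*
2. *For each pair there is one answer $v$ such that every $Z$ with $K\subseteq Z\subseteq C$ is the item set of a stream on which the algorithm returns $v$.*

*In particular, if the algorithm $\alpha$-approximates a monotone set objective on these streams, the objective has $\alpha$-certificates of size $c$ and $\alpha$-covers of length $O(c\log N)$.*

Proof. Given $X$, build $\mathcal T_p$. If $X$ is empty, use empty sets $K_e$ throughout. Let $K$ be the base of $\mathcal T_p$, and let $C$ be the union of its free sets. Then $K\subseteq X\subseteq C$ by Lemma 5.

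The base is a union of $pE$ sets, each of size at most $2\lceil24s/\delta\rceil=384ps$. Put $c=384p^2sE$. The construction depends on $X$ only through the list of these sets, because step 2(b) ranges over all of $U$. There are at most $(N+1)^c$ such lists, and hence at most that many pairs.

If $K\subseteq Z\subseteq C$, give every slot of $\mathcal T_p$ the argument $Z$. By (1), the resulting stream has item set exactly $Z$. By Lemma 4, all streams of $\mathcal T_p$ give the same answer $v$.

For an $\alpha$-approximation, taking $Z=K$, $Z=X$ and $Z=C$ gives $f(X)\le v\le\alpha f(K)$ and $f(C)\le v\le\alpha f(X)$. □

## 4. ALGORITHMS FROM CERTIFICATES

Suppose that a monotone set objective $f$ has $\alpha$-certificates of size $c$ and $\beta$-covers of length $b$, where $b,c\ge1$ are integers. List the covers as $C_1,C_2,\dots$ in nondecreasing order of $f$. The following version of the halving algorithm compares the input $X$ with the first $i$ covers.

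**TEST** (stream with item set $X$, index $i\ge1$)

1. Let $\mathcal V=\{C_1,\dots,C_i\}$.
2. Let $h=|\mathcal V|$, and make a pass. On reading $u$, if at least $h/(2c)$ members of $\mathcal V$ omit $u$, store $u$ and delete those members.
3. If $\mathcal V$ is empty, reject. If $|\mathcal V|>h/2$, accept. Otherwise, return to step 2.

The family $\mathcal V$ need not be stored, since $i$ and the stored items determine it.

**Lemma 6.** ***TEST** makes at most $b+1$ passes and stores at most $2c(b+1)$ items. If it rejects, none of $C_1,\dots,C_i$ contains $X$. If it accepts, $f(X)\le\alpha f(C_i)$.*

Proof. A pass stores at most $2c$ items. Every pass but the last reduces $|\mathcal V|$ by at least half without emptying it. This gives the first two bounds. A cover containing $X$ is never deleted, which gives the claim about rejection.

On acceptance, each item of $X$ is omitted by fewer than $h/(2c)$ members of the final $\mathcal V$. Let $K$ be a certificate for $X$. Fewer than $h/2$ members omit an item of $K$, so some member contains $K$. By monotonicity, $f(X)\le\alpha f(K)\le\alpha f(C_i)$. □

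**Theorem 3.** *A monotone set objective with $\alpha$-certificates of size $c$ and $\beta$-covers of length $b$ has a deterministic $\alpha\beta$-approximation using $O(b^2)$ passes and $O(bc\log N)$ bits, on streams of any length.*

Proof. Regard index $0$ as rejected. The last index is accepted, because some cover contains $X$. Binary search, keeping a rejected lower end and an accepted upper end, uses at most $b$ tests to find an accepted $i$ with $i-1$ rejected.

Acceptance gives $f(X)\le\alpha f(C_i)$. Rejection shows that every cover containing $X$ has index at least $i$, so $f(C_i)\le\beta f(X)$. Return $\alpha f(C_i)$. □

Now consider a family of monotone set objectives with a parameter $k$. Call a quantity *succinct* if it is bounded by a fixed polynomial in $k$ and $\log N$. Call an algorithm *efficient* if it is deterministic, is correct on streams of every length, and has succinct space and number of passes. Theorems 2 and 3 immediately give the following.

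**Theorem 4.** *For any such family:*

1. *An efficient $\alpha$-approximation implies succinct $\alpha$-certificates and $\alpha$-covers, and these imply an efficient $\alpha^2$-approximation. Thus an efficient constant-factor approximation exists if and only if succinct constant-factor certificates and covers exist.*
2. *If the family has succinct $1$-covers, then for every $\alpha\ge1$ it has an efficient $\alpha$-approximation if and only if it has succinct $\alpha$-certificates.*

The second case includes all problems of covering by $k$ balls. Let $\mathrm{dist}$ be any nonnegative function on $U\times U$, and let $g$ be nonnegative and nondecreasing. Let $f(X)$ be the least $g(r_1,\dots,r_k)$ such that $k$ balls with centers in $U$ and radii $r_1,\dots,r_k$ cover $X$. Each radius can be taken to be zero or a distance from its center. The resulting unions of balls, at most $(N(N+1))^k$ in number, are $1$-covers. Taking $g$ to be the maximum gives $k$–Center, and taking the sum gives the sum of radii.

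## 5. LOWER BOUNDS AND LIMITS

**Lower Bounds from Coresets.** By Corollary 1, a deterministic space bound requires only an input with no small coreset. We illustrate this with symmetric norms of the frequency vector. These are the norms on $\mathbb R^N$ that are invariant under permutations and sign changes. Let $\nu(t)$ be the norm of a vector with $t$ entries equal to $1/t$ and the rest zero, and let $\rho(t)=\nu(t)/\nu(N)$.

**Corollary 3.** *A deterministic one-pass algorithm that approximates a symmetric norm with $S$ bits, on streams of length at most $N$, has ratio at least $\rho(t)$ for some $t=O((S+\log N)\log N)$. Conversely, for each $t\le N$, ratio $1+\rho(t)$ is achievable with $O(t)$ items and counters.*

Proof. Averaging over permutations shows that a nonnegative vector with sum $w$ and at most $t$ nonzero entries has norm at least $w\nu(t)$. Let $X$ contain every item once, so that its norm is $N\nu(N)$. Its coreset has norm at least $N\nu(t)$, where $t=\min(\lfloor M\rfloor,N)$. Hence $\alpha\ge\rho(t)$.

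For the converse, let $a$ be the frequency vector and $w$ its sum. With $t$ counters, the algorithm of Misra and Gries [23] returns $\hat a$ with $0\le\hat a\le a$ and $\|a-\hat a\|_\infty\le w/t$. The difference $a-\hat a$ has sum at most $w$. It is therefore a convex combination of vectors with at most $t$ nonzero entries, all equal to $w/t$, and has norm at most $w\nu(t)$. Since $\|a\|\ge w\nu(N)$, the estimate $\|\hat a\|+w\nu(t)$ lies between $\|a\|$ and $(1+\rho(t))\|a\|$. □

For an $\alpha$-approximation of the frequency moment $F_r$ with $r>1$, this gives $S+\log N=\Omega\big(N/(\alpha^{1/(r-1)}\log N)\big)$. The bound in [4] is roughly $N/\alpha^{r/(r-1)}$.

**The Logarithmic Factor.** Let $n=d^h$ with $d\ge2$, and place the items $1,\dots,n$ at the leaves of a complete $d$-ary tree. Following [25], consider an algorithm that keeps a node, initially the root, and flags each child below which it sees an item. When $d-1$ children are flagged, it moves to the remaining child and clears the flags. It uses $S=d+O(\log n)$ bits.

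When the algorithm enters a node, no item below that node has appeared. It therefore reaches a leaf on every ordering of $\{1,\dots,n\}$. Any stream that reaches a leaf contains at least $(d-1)h$ distinct items. For $d\ge\log n$, the word $y$ in Theorem 1 thus needs $\Omega(S\log n/\log S)$ distinct items.

**Randomization.** Consider facility location with unit opening costs, in a metric where distinct points are at distance 1. The optimal cost is the number of distinct input points. A randomized algorithm approximates this within a constant factor, with constant probability, in one pass and $O(\log N)$ bits [2]. Yet every $\alpha$-certificate and every $\alpha$-coreset of the input $U$ has size at least $N/\alpha$. Determinism therefore cannot be dropped from Corollary 1 or Theorem 2, even for a clustering objective.

We do not know whether polynomial stream length suffices in Theorem 2 when $p$ grows, or whether the ratio $\alpha^2$ in Theorem 4 can be improved.
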